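# Estimating the individual-average treatment effect in cluster-randomized experiments with unknown source population sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The individual-average treatment effect in a cluster-randomized experiment weights each cluster by the size of its source population, and it is generally not identified when these sizes are unknown. We study what can be recovered when every cluster is surveyed twice by independent simple random sampling and the number of people appearing in both surveys is recorded. The association between sizes and outcomes is unrestricted. Let $m$ be the number of clusters, and let $\lambda\le\log m$ be a known lower bound on the expected overlap.

For bounded outcomes and surveys of comparable size with at least $\log^3m$ respondents, we prove that uniformly consistent estimation is possible if and only if $\lambda\log m\to\infty$. When $\lambda=c\log m$, a Laguerre-polynomial correction of Chapman's estimator has error at most $m^{-S/2+o(1)}$, where $S$ is the mass of $[-\pi\sqrt c,\pi\sqrt c]$ under the semicircle law. This exponent is minimax for $c$ outside the interval $(1/(\pi^2+4),1/\pi^2)$ and within $0.008$ of optimal inside it. It is minimax for every $c\le1$ if a fraction $m^{-1/2}$ of the overlap counts may be wrong. With correct counts and $c>1/\pi^2$, weighting by the estimated sizes is first-order equivalent to weighting by the true sizes, including after covariate adjustment.

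Finally, suppose the sizes have a known bound $\bar N$ comparable to their mean. Then randomizing the survey size in advance gives point identification and root-$m$ estimation with an average of order $\sqrt{\bar N}$ interviews per cluster, and this order is optimal among prespecified designs.

## 1 Introduction

In a cluster-randomized experiment, treatment is assigned to villages, clinics or other groups, and outcomes are often measured on a sample from each group. Two estimands are in common use (Su and Ding, 2021; Kahan et al., 2023). The cluster-average treatment effect counts every cluster once. The individual-average treatment effect counts every person once, and so describes the effect of a policy on the population it would serve. The two differ whenever the effect is correlated with cluster size.

The second estimand has a practical difficulty. Its weights are the sizes of the source populations, which can be far from the numbers sampled. Wang, Park, Small and Li (2022) developed model-robust, covariate-adjusted estimators for both estimands when sample sizes depend on the arm and on cluster characteristics. They observed that the individual-average effect is generally unidentified without the source population sizes. For this reason their analysis of a malaria trial was confined to the people surveyed, and they posed identification without these sizes as an open problem.

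In this article, we address that problem with one additional number per cluster. Many trials draw separate cross-sectional samples at baseline and endline. If respondents can be linked, the overlap of the two samples carries information about the population size. With a small overlap, each size is estimated poorly. However, the estimand is an average over clusters, so noise in the individual estimates is tolerable and bias is the main obstacle. The question is how much bias can be removed at a variance that $m$ clusters can absorb.

Our main result, Theorem 2, answers this question for bounded outcomes and surveys of comparable, at least polylogarithmic, size. The optimal error exponent is given by the semicircle distribution, apart from a narrow range in which we obtain close upper and lower bounds. In particular, for populations of order $\bar N$, surveys of size much larger than $\sqrt{\bar N/\log m}$ are necessary and sufficient for consistency. At that scale almost every cluster may have no overlap at all. Theorem 3 shows that, once the expected overlap exceeds $\pi^{-2}\log m$ by a fixed factor, estimating the weights has no first-order cost. Theorems 1 and 4 concern point identification. When only an upper bound on the sizes is known, fixed surveys must together be as large as that bound, whereas surveys of random size need only be of the order of its square root on average.

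Earlier work on cluster-randomized experiments either observes the sizes (Bugni et al., 2022; Wang et al., 2022) or assumes that missing sizes are conditionally noninformative and targets the cluster-average effect (Wang, Li and Wang, 2024). Our starting point is the capture–recapture estimator of Chapman (1951), whose relative bias is about $e^{-\lambda}$ at expected overlap $\lambda$.

The closest mathematical work concerns the support size of a distribution (Valiant and Valiant, 2011; Wu and Yang, 2019). It leads to essentially the same bias–variance problem for Poisson counts, and Wu and Yang determined the error exponent up to a constant factor. Bessel and Laguerre functions and complex-analytic lower bounds appear in related problems in Orlitsky et al. (2016) and Polyanskiy and Wu (2019). We use the duality between two-point bounds and linear estimators (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019), and a classical way of building entire functions from a prescribed density of zeros (Koosis, 1992, Chapter X). To our knowledge, the exact exponent and the two extremal constructions behind it are new.

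Section 2 gives the setting. Section 3 presents the identification and minimax results. Section 4 treats covariate adjustment and design, and Section 5 discusses limitations. All proofs are in the Supplementary material.

## 2 Notation, estimands, and assumptions

Cluster $i=1,\dots,m$ has an unobserved number $N_i$ of members, covariates $C_i$, and treatment $A_i\in\{0,1\}$. Member $j$ has covariates $X_{ij}$ and potential outcomes $Y_{ij}(a)$. The baseline survey has $K_i$ respondents, and the endline survey would have $M_i(a)$ respondents under treatment $a$. Both numbers lie in $\{1,\dots,N_i\}$, and we put $M_i=M_i(A_i)$. Let $W_i$ collect $N_i$, $K_i$, $M_i(1)$, $M_i(0)$, the covariates and the potential outcomes.

**Assumption 1 (Super-population and randomization).** Clusters, including their samples and reported counts, are independent and identically distributed. The assignment $A_i$ is independent of $W_i$, and $p_a=\mathrm{pr}(A_i=a)\in(0,1)$ is known and fixed.

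**Assumption 2 (Two surveys).** Given $(W_i,A_i)$, the baseline and endline samples are independent simple random samples, without replacement, of sizes $K_i$ and $M_i$ from the same $N_i$ members.

**Assumption 3 (Linkage).** Let $R_i$ be the number of people in both samples. The reported count $R_i^*\in\{0,\dots,\min(K_i,M_i)\}$ satisfies $\mathrm{pr}(R_i^*\ne R_i)\le\epsilon$.

The survey sizes may depend arbitrarily on the arm, the population size and other cluster characteristics. Thus the endline survey covers the cluster-dependent sampling of Wang et al. (2022). We call $\epsilon=0$ *exact linkage*. When $\epsilon>0$, errors may depend on anything in the cluster. In asymptotic statements the law of a cluster may change with $m$.

We observe $A_i$, $C_i$, $K_i$, $M_i$, $R_i^*$, and the covariates and outcomes $Y_{ij}(A_i)$ of the endline respondents. Records are anonymous, so their labels say nothing about $N_i$. The estimand is
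$$
\Delta_I=\mu_I(1)-\mu_I(0),\qquad \mu_I(a)=\frac{E\{\sum_{j=1}^{N_i}Y_{ij}(a)\}}{E(N_i)},
$$
where the expectations are assumed finite. Let $\bar Y_i^o$ be the mean endline outcome, and let
$$
D_i=\{A_i/p_1-(1-A_i)/p_0\}\,\bar Y_i^o. \tag{1}
$$
Assumptions 1 and 2 give $\Delta_I=E(N_iD_i)/E(N_i)$. For size estimates $\widehat N_i$ computed from $(K_i,M_i,R_i^*)$, we therefore consider
$$
\widehat\Delta_I=\frac{\sum_i\widehat N_iD_i}{\sum_i\widehat N_i}, \tag{2}
$$
set to zero if the denominator vanishes. In Theorems 2 and 4, where outcomes lie in $[0,1]$, we truncate (2) to $[-1,1]$.

Given $W_i$, $A_i$ and the endline sample, $R_i$ is hypergeometric with parameters $(N_i,K_i,M_i)$. Its mean $\Lambda_i=K_iM_i/N_i$ is the *expected overlap*. We write $(x)_k=x(x-1)\cdots(x-k+1)$.

## 3 Estimation from linked surveys

### 3.1 Exact identification with fixed survey sizes

**Theorem 1.** *Suppose Assumptions 1–3 hold with exact linkage and $(K_i,M_i)=(n_1,n_2)$. Suppose $N_i$ is known to lie in a finite set $\mathcal N$ of integers no smaller than $\max(n_1,n_2)$. Then $\Delta_I$ is identified throughout this model if and only if $|\mathcal N|\le\min(n_1,n_2)+1$.*

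If only an upper bound $\bar N$ is known, the condition is $n_1+n_2\ge\bar N$. This is the classical condition for Chapman's estimator to be unbiased. Surveys of a more realistic size do not identify $\Delta_I$ exactly, so we ask how small the error can be made.

### 3.2 A corrected size estimator

We use estimates of the form
$$
\widehat N_i=\frac{(K_i+1)(M_i+1)}{R_i^*+1}\,\{1-\widetilde u(R_i^*+1)\}-1. \tag{3}
$$
Taking $\widetilde u(r)=0$ for $r\ge1$ gives Chapman's estimator. Our coefficients are a damped, finite-population version of
$$
u(r)=\int g(x)L_r(x)\,dx\Big/\!\int g(x)\,dx,
$$
where $L_r$ is the Laguerre polynomial and the integrals run over a bounded interval.

The motivation is that, for a Poisson count $R$ with mean $\Lambda$, the statistic $L_R(x)$ is unbiased for the Bessel function $J_0(2\sqrt{x\Lambda})$ and is bounded by $e^{x/2}$. We choose $g$ to be orthogonal on $[0,\infty)$ to these Bessel functions for all $\Lambda\ge\lambda$. The bias then comes only from cutting off the integral near a level $\ell$, and the same cutoff controls the variance. Section A defines $\widetilde u$ explicitly for any tuning values with $0<\pi^2\lambda\le\ell$. A valid $\lambda$ can be obtained from crude upper bounds on the population sizes.

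### 3.3 The minimax error

Put $\delta=\max(m^{-1/2},\epsilon)$ and $\ell=2\log(1/\delta)$, so that $\ell=\log m$ under exact linkage. Fix $\kappa\ge3$. For $0<\lambda\le\ell$, let $\mathcal P$ be the class of laws satisfying Assumptions 1–3 with outcomes in $[0,1]$ and, almost surely,
$$
\min(K_i,M_i)\ge\ell^3,\qquad \lambda N_i\le K_iM_i\le\kappa\lambda E(N_i). \tag{4}
$$
The lower bound on $K_iM_i$ says that every expected overlap is at least $\lambda$. The upper bound says that survey effort is comparable across clusters. For fixed sizes $(n_1,n_2)$, the two amount to $N_i\le\bar N\le\kappa E(N_i)$ with $\bar N=n_1n_2/\lambda$.

Define
$$
S(\tau)=\frac2\pi\int_{-\tau}^{\tau}(1-x^2)_+^{1/2}\,dx,\qquad B=B(\lambda,\ell)=\frac\ell2\,S\big(\pi\sqrt{\lambda/\ell}\big).
$$
Thus $B=\ell/2$ if $\pi^2\lambda\ge\ell$. For $\pi^2\lambda\le\ell$,
$$
B=\frac\ell\pi(\theta+\sin\theta\cos\theta),\qquad \theta=\arcsin\big(\pi\sqrt{\lambda/\ell}\big), \tag{5}
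$$
and $\sqrt{\lambda\ell}\le B\le2\sqrt{\lambda\ell}$.

**Theorem 2.** *(a) Use (1)–(3) with tuning values $\min(\lambda,\ell/\pi^2)$ and $\ell$. If $\lambda\ell\to\infty$, then*
$$
\sup_{\mathcal P}E|\widehat\Delta_I-\Delta_I|\le e^{-\{1-o(1)\}B}.
$$

*(b) There are absolute constants $c_0>0$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$, fix integers $n_1,n_2\ge\ell^3$, and restrict $\mathcal P$ to laws with $(K_i,M_i)=(n_1,n_2)$. Every estimator has worst-case mean absolute error at least $c_0e^{-B^+}$ over this class, where*
$$
B^+=\begin{cases}B,&\text{if }\epsilon\ge m^{-1/2}\text{ or }\lambda\le\ell/(\pi^2+4),\\[3pt]\min\{\ell/2,\ 2\lambda+\pi^{-1}\ell\arctan(\pi/2)\},&\text{otherwise.}\end{cases}
$$

Under exact linkage, Theorem 2 gives the following minimax errors as $m\to\infty$.

| Expected overlap | Minimax mean absolute error |
|---|---|
| $\lambda\log m$ bounded | bounded away from zero |
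| $1/\log m\ll\lambda\ll\log m$ | $\exp[-\{2+o(1)\}\sqrt{\lambda\log m}\,]$ |
| $\lambda=c\log m$, $\ 0<c\le1/(\pi^2+4)$ | $m^{-S(\pi\sqrt c)/2+o(1)}$ |
| $\lambda=c\log m$, $\ 1/\pi^2\le c\le1$ | $m^{-1/2+o(1)}$ |

With a constant expected overlap, Chapman's bias does not vanish, whereas the corrected estimator is consistent.

**Remark 1.** We have $B^+=B$ unless $\epsilon<m^{-1/2}$ and $1/(\pi^2+4)<\lambda/\ell<1/\pi^2$. In that window we do not determine the exponent exactly. The function $B$ is concave in $\lambda$, and the linear expression in $B^+$ is its tangent at the left end of the window. The gap is therefore largest where the tangent reaches $\ell/2$, at $\lambda/\ell=\arctan(2/\pi)/(2\pi)\approx0.0902$, and there it is less than $0.008\,\ell$. Under exact linkage, root-$m$ estimation is thus impossible for $c<0.090$. Theorem 3 achieves it for $c>1/\pi^2\approx0.101$.

## 4 Covariate adjustment and design

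### 4.1 Inference with estimated weights

We now allow general cluster-level statistics $D_i$ in (2). They may involve working models fitted to all clusters. Define
$$
\widehat V=\frac{\sum_i\widehat N_i^2(D_i-\widehat\Delta_I)^2}{(\sum_i\widehat N_i)^2},
$$
and let $\widetilde\Delta_I$ and $\widetilde V$ be the infeasible versions of $\widehat\Delta_I$ and $\widehat V$ that use the true $N_i$ as weights.

**Theorem 3.** *Suppose Assumptions 1–3 hold with exact linkage. Fix $\xi\in(0,1]$, and suppose that almost surely*
$$
N_i\le\kappa E(N_i),\qquad \min(K_i,M_i)\ge(2\log m)^3,\qquad \Lambda_i\ge(1+\xi)\pi^{-2}\log m.
$$
*Construct (3) with $\ell=(1+\xi)\log m$ and $\lambda=\ell/\pi^2$. Let $D_1,\dots,D_m$ be any functions of the observed data other than the overlap counts, with $m^{-1}\sum_iD_i^2=O_p(1)$. Then*
$$
\sqrt m\,(\widehat\Delta_I-\widetilde\Delta_I)\xrightarrow{p}0,\qquad m(\widehat V-\widetilde V)\xrightarrow{p}0.
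$$

For example, let $\zeta_a(X_{ij},C_i)$ be a working outcome model, and let $\bar\zeta_{ia}^o$ be its mean over the endline respondents. As in Wang, Li and Wang (2024), take
$$
D_i=\frac{A_i}{p_1}(\bar Y_i^o-\bar\zeta_{i1}^o)-\frac{1-A_i}{p_0}(\bar Y_i^o-\bar\zeta_{i0}^o)+\bar\zeta_{i1}^o-\bar\zeta_{i0}^o.
$$
Assumptions 1 and 2 give $E(N_iD_i)=E(N_i)\Delta_I$ whether or not the working models are correct. Suppose the outcomes are bounded, the working models are fixed and bounded, and the variance of $N_i(D_i-\Delta_I)/E(N_i)$ stays away from zero. The central limit theorem and Theorem 3 then give $\widehat V^{-1/2}(\widehat\Delta_I-\Delta_I)\xrightarrow{d}\mathcal N(0,1)$.

**Remark 2.** The same proof covers Chapman's weights if $\pi^{-2}$ is replaced by $1/2$. The correction reduces this requirement on $K_iM_i$ by the factor $\pi^2/2\approx4.9$. Theorem 3 concerns $N_i$ as a weight. It does not cover working models that also use $N_i$ as a regressor.

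### 4.2 Randomized survey sizes

The lower bound in Theorem 2 applies when all clusters have the same survey sizes. Sampling until a recapture occurs gives unbiased size estimates (Bailey, 1951; Chapman, 1952), but requires linkage during fieldwork. Random truncation (McLeish, 2011; Rhee and Glynn, 2015) gives the same benefit with sizes chosen in advance.

A *planned design* draws positive integers $(K_i^\circ,M_i^\circ)_{i\le m}$, with any joint law, independently of the populations and assignments. It uses $K_i=\min(K_i^\circ,N_i)$ and $M_i=\min(M_i^\circ,N_i)$. Here the planned sizes need not be independent across clusters or identically distributed.

**Theorem 4.** *Consider planned designs under Assumptions 1–3 with exact linkage, outcomes in $[0,1]$, and $N_i\le\bar N\le\kappa E(N_i)$ for a known even integer $\bar N\ge4$.*

*(a) Let $K_i^\circ=\lceil\sqrt{\bar N}\,\rceil$. Draw the $M_i^\circ$ independently with $\mathrm{pr}(M_i^\circ\ge k)=G_k=\min\{1,e^{-(k-1)/(2\sqrt{\bar N})}\}$. This design uses at most $4\sqrt{\bar N}+1$ expected interviews per cluster and identifies $\Delta_I$. With (1) and*
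$$
\widehat N_i=(K_i+1)\sum_{k=0}^{M_i}\frac{(M_i-R_i)_k}{(M_i)_k\,G_k}-1,
$$
*the estimator (2) has mean absolute error at most $Cm^{-1/2}$, where $C$ depends only on $\kappa$ and $p_1$.*

*(b) Under any planned design with $E\sum_i(K_i^\circ+M_i^\circ)\le ms$, every estimator has worst-case mean absolute error at least $c_1\min\{1,\bar N^{1/4}/\sqrt{ms}\}$, for an absolute constant $c_1>0$.*

Hence a root-$m$ error, uniformly in $\bar N$, is attainable by a planned design exactly when the average number of interviews is at least of order $\sqrt{\bar N}$.

## 5 Concluding remarks

The overlap between two surveys can replace a census of each cluster when the target is the individual-average treatment effect. With comparable survey sizes, the attainable precision is governed by the expected overlap relative to $\log m$. With deliberately unequal sizes, the logarithmic requirement disappears.

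Assumption 2 is the main substantive restriction. It requires a closed population and equal chances of selection, so migration or differences in availability can bias the weights. The estimator of Theorem 2 also needs a valid value of $\lambda$. Its tuning was chosen for the asymptotic analysis, and we have not studied its finite-sample behavior. When the expected overlap is well above $\tfrac12\log m$, Chapman's weights are the simpler choice. The exact exponent in the window of Remark 1 remains open.

# Supplementary material

Throughout, $C$ and $c$ are positive constants that may change between appearances. They are absolute, except that they may depend on $\kappa$ and $p_1$ in the proofs of Theorems 2(a) and 4(a). In the lemmas, $Q$ denotes a factor of the form $(\lambda\ell)^C$.

## A Construction of the size estimator

Let $0<\pi^2\lambda\le\ell$, and set
$$
\eta=\min\{1/6,(\lambda\ell)^{-1/8}\},\qquad \lambda_\eta=(1-3\eta)\lambda,\qquad \ell_\eta=(1-3\eta)\ell,
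$$
$$
\beta=\pi^2\lambda_\eta/4,\qquad \gamma=4\eta\beta/(3\pi),\qquad x_0=\ell_\eta-4\beta\ge0.
$$
Define
$$
V(t)=\frac2{\pi^2}\int_0^ts\log\Big|\frac{s+1}{s-1}\Big|\,ds,\qquad \varphi(w)=\prod_{k\ge1}\Big(1-\frac{w^2}{t_k^2}\Big),\quad\text{where }\beta V(t_k)=k.
$$
Since $V(t)\le Ct$, we have $t_k\ge ck/\beta$, and the product converges. Put
$$
g(x)=\varphi(w)^2\Big(\frac{\sin\gamma w}{\gamma w}\Big)^6,\qquad w^2=\frac{x-x_0}{4\beta}.
$$
The right side is even in $w$, so $g$ is entire. It is nonnegative on the real line. With $L_r(x)=\sum_{k\le r}\binom rk(-x)^k/k!$, let
$$
I=\int_0^{\ell_\eta}g(x)\,dx,\qquad u(r)=\frac1I\int_0^{\ell_\eta}g(x)L_r(x)\,dx.
$$

For the finite-population correction, let $d=\lceil\ell/\eta\rceil$ and define $c_{jr}$ by the polynomial identity
$$
s^{d-r}=\sum_{j=r}^dc_{jr}\,(s+j+1)\cdots(s+d),\qquad0\le r\le d, \tag{6}
$$
where an empty product is one. For survey sizes $K,M\ge d$, write $K'=K+1$ and $M'=M+1$. Set
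$$
\widetilde u(j)=\frac{j!}{(K')_j(M')_j}\sum_{r=0}^jc_{jr}(1-\eta)^ru(r)\frac{(K'M')^r}{r!}\qquad(j\le d), \tag{7}
$$
and $\widetilde u(j)=0$ for $j>d$. Note that $\widetilde u(0)=u(0)=1$.

## B Proofs

### B.1 Lemmas

**Lemma 1.** *Let $R$ and $R'$ be hypergeometric with parameters $(N,K,M)$ and $(N',K',M')=(N+1,K+1,M+1)$. Their means satisfy $\Lambda\le\Lambda'$. For $k\le\min(K,M)$, $t\in[0,1]$ and any function $\psi$,*
$$
E(R)_k=\frac{(K)_k(M)_k}{(N)_k}\le\Lambda^k,\qquad E(1-t)^R\le e^{-t\Lambda},
$$
$$
E\Big\{\frac{K'M'}{R+1}\psi(R+1)\Big\}=N'E\{\psi(R');R'\ge1\}. \tag{8}
$$

*Proof.* The comparison of means follows from $K'/N'\ge K/N$. The factorial moment counts ordered $k$-tuples lying in both samples. By Hoeffding (1963, Theorem 4), the expectation of a convex function of $R$ is at most its value under sampling with replacement. This gives $E(1-t)^R\le(1-tK/N)^M\le e^{-t\Lambda}$. Finally, multiplying $\binom Kr\binom{N-K}{M-r}/\binom NM$ by $K'M'/\{N'(r+1)\}$ gives $\mathrm{pr}(R'=r+1)$, which proves (8). ∎

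**Lemma 2.** *Let $U_*(y)=\frac2\pi\{y+(1+y^2)\operatorname{arccot}y\}-1$. The function $\varphi$ has exponential type at most $4\beta/\pi$. For real $x$ and $y\ge0$,*
$$
|\varphi(x)|\le C(1+\beta)(1+\beta|x|)e^{-\beta\min(x^2,1)},\qquad \frac{c\,e^{\beta U_*(y)}}{(1+\beta y)^2}\le\varphi(iy)\le e^{\beta y^2}.
$$

*Proof.* Let $U(w)=\int_0^\infty\log|1-w^2/t^2|\,dV(t)$. The functions $\log|(t+1)/(t-1)|$ and $t/(t^2+y^2)$ are the sine transforms of $2k^{-1}\sin k$ and $e^{-ky}$. Parseval's identity shows that the integral of their product over $(0,\infty)$ is $\pi\operatorname{arccot}y$. Hence
$$
\frac d{dy}U(iy)=\frac4\pi\,y\operatorname{arccot}y=U_*'(y).
$$
Both functions vanish at zero, so $U(iy)=U_*(y)\le y^2$.

By analytic continuation, $U(w)=\operatorname{Re}U_*(-iw)$ in the upper half-plane. This formula shows that $U(w)-(4/\pi)\operatorname{Im}w$ is bounded and harmonic there, with boundary values $-\min(x^2,1)$. It is therefore their Poisson integral. The boundary function is nonpositive and Hölder continuous of order $1/2$, so
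$$
U(x+iy)\le4y/\pi\quad(y>0),\qquad U(x+iy)\le-\min(x^2,1)+C\sqrt y\quad(0<y\le1). \tag{9}
$$

Let $\rho(t)$ be the fractional part of $\beta V(t)$. For $w=x+iy$ with $y>0$, integration by parts gives
$$
\log|\varphi(w)|-\beta U(w)=\int_0^\infty\rho(t)\,\partial_t\log|1-w^2/t^2|\,dt. \tag{10}
$$
If $|x|\le y$, the function $t\mapsto|1-w^2/t^2|$ is decreasing. Otherwise it decreases to $2|x|y/|w|^2\ge y/|x|$ and then increases to one. Since $0\le\rho\le1$,
$$
|\varphi(x+iy)|\le\max(1,|x|/y)\,e^{\beta U(x+iy)}.
$$
Also, $|\varphi(x+iy)|$ increases with $|y|$, because all the zeros are real. These facts and (9) give the type and the upper bound on $\varphi(iy)$. They give the bound on the real line on taking $y=\beta^{-2}$ if $\beta\ge1$, and $y=\beta^{-1}$ otherwise.

For the lower bound, use $\rho(t)\le\min(1,C\beta t)$. At $w=iy$, the right side of (10) is at least
$$
-\int_0^\infty\min(1,C\beta t)\frac{2y^2}{t(t^2+y^2)}\,dt\ge-2-\log(1+C^2\beta^2y^2).\qquad∎
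$$

**Lemma 3.** *Suppose $\pi^2\lambda\le\ell$ and $\lambda\ell$ is sufficiently large. Then $|u(r)|\le Qe^{\ell/2-B}$ for all $r$, and*
$$
\Big|e^{-z}\sum_{r\ge0}u(r)\frac{z^r}{r!}\Big|\le Qe^{-(1-3\eta)B}\qquad\text{for all real }z\ge(1-\eta)\lambda.
$$

*Proof.* Write $B_\eta=(1-3\eta)B$. Each of $\beta$, $\beta\ell$ and $\eta^{-1}$ is at most $Q$.

*The normalizing integral.* With $\theta$ as in (5), the point $x=0$ corresponds to $w=iy_0$, where $y_0=\cot\theta$. Direct substitution gives $2\beta\{U_*(y_0)+1\}=B_\eta$, and $\beta y_0\le C\sqrt{\lambda\ell}$. Let $\sigma=\{\sinh(\gamma y_0)/(\gamma y_0)\}^6\ge1$. Lemma 2 yields
$$
g(0)\ge\sigma e^{B_\eta-2\beta}/Q.
$$
The product formulas for $\varphi$ and the sine give $g(x)=\prod_k\{1-(x-x_0)/b_k\}$, where $b_k>0$ and
$$
\sum_kb_k^{-1}=\frac{2\sum_kt_k^{-2}+\gamma^2}{4\beta}\le C\beta.
$$
Thus $g(x)/g(0)=\prod_k\{1-x/(b_k+x_0)\}\ge1/2$ for $0\le x\le c/\beta$. This interval lies in $[0,\ell_\eta]$, so
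$$
I\ge\sigma e^{B_\eta-2\beta}/(\beta Q). \tag{11}
$$

*The coefficients.* Lemma 2 gives $g(x)e^{x/2}\le Q\sigma e^{x_0/2}$ on $[0,\ell_\eta]$. Here we use the bound on the imaginary axis for $x\le x_0$, and the bound on the real axis for $x\ge x_0$. We also have $|L_r(x)|\le e^{x/2}$ for $x\ge0$ (Szegő, 1975, Section 7.21). Since $x_0/2+2\beta=\ell_\eta/2$, it follows from (11) that
$$
|u(r)|\le Qe^{\ell_\eta/2-B_\eta}\le Qe^{\ell/2-B}.
$$

*The Poisson mean.* For fixed real $t$, the function $s\mapsto g\{(s^2+t^2)/4\}$ is entire and integrable on the real line. Its exponential type is at most
$$
\frac{8\beta/\pi+6\gamma}{4\sqrt\beta}=(1+\eta)\sqrt{\lambda_\eta}\le\sqrt{(1-\eta)\lambda}.
$$
By the Paley–Wiener theorem, its Fourier transform vanishes at $\sqrt z$. Since $g(x)=O(x^{-2})$ as $x\to\infty$, we may integrate over $t$ and pass to polar coordinates. This gives
$$
\int_0^\infty g(x)J_0(2\sqrt{xz})\,dx=0.
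$$
The factorial moments of the Poisson law give $e^{-z}\sum_rL_r(x)z^r/r!=J_0(2\sqrt{xz})$, and $|J_0|\le1$ on the real line. The quantity to be bounded is therefore at most $I^{-1}\int_{\ell_\eta}^\infty g$. By Lemma 2,
$$
\int_{\ell_\eta}^\infty g\le C\beta(1+\beta)^2e^{-2\beta}\int_1^\infty(1+\beta w)^2\min\{1,(\gamma w)^{-6}\}\,w\,dw\le\frac{Qe^{-2\beta}}\beta.
$$
Division by (11) completes the proof. ∎

**Lemma 4.** *Under the conditions of Lemma 3, let $K,M\ge\ell^3$ and $KM/N\ge\lambda$. Then*
$$
|\widetilde u(j)|\le Q(1-\eta)^je^{\ell/2-B}\quad\text{for all }j,
$$
*and the estimate (3), computed from the true overlap, satisfies $|E\widehat N-N|\le NQe^{-(1-3\eta)B}$.*

*Proof.* Let $n=\min(K,M)$. Since $\lambda\le\ell$, the value of $\ell$ is large and $\eta\ge\ell^{-1/4}$. Hence $d\le\ell^{5/4}+1$ and $4d^2\le n$.

By Newton's interpolation formula, $c_{jr}$ is the divided difference of $s^{d-r}$ at $-d,\dots,-j$. The mean value theorem for divided differences gives
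$$
|c_{jr}|\le\binom{d-r}{j-r}d^{j-r}\le\frac{d^{2(j-r)}}{(j-r)!}.
$$
For $j\le d$ we have $(K'M')^j/\{(K')_j(M')_j\}\le4$ and $j!/r!\le d^{j-r}$. So (7) implies
$$
|\widetilde u(j)|\le4(1-\eta)^j\exp\{2d^3/(K'M')\}\sup_r|u(r)|,
$$
which proves the first claim.

By (8) and $\widetilde u(0)=1$, we have $E\widehat N-N=-N'E\widetilde u(R')$. If $\Lambda'\ge d$, the first claim and Lemma 1 give $|E\widetilde u(R')|\le Qe^{\ell/2-B-\eta d}\le Qe^{-B}$.

Suppose now that $\Lambda'<d$. Then $(K'+M')/N'\le2d/n\le1/2$. Put $s=N'-K'-M'$ and $z=K'M'/s$. We have $z\le2d$ and $0\le z-\Lambda'\le4d^2/n\le1$. The hypergeometric probabilities satisfy
$$
\mathrm{pr}(R'=j)=\mathrm{pr}(R'=0)\frac{(K')_j(M')_j}{j!\,(s+1)\cdots(s+j)}.
$$
Combining this with (6) and (7) gives the exact identity
$$
E\widetilde u(R')=\mathrm{pr}(R'=0)\,\frac{s^d}{(s+1)\cdots(s+d)}\sum_{r=0}^du(r)\frac{\{(1-\eta)z\}^r}{r!}.
$$
The first factor is at most $e^{-\Lambda'}\le e^{1-z}$, and the second is at most one. Since $z\ge\lambda$, Lemma 3 bounds the sum over all $r\ge0$ by $e^zQe^{-(1-3\eta)B}$. The terms with $r>d$ contribute at most $e^ze^{-\eta d}\sup|u|\le e^zQe^{-B}$. ∎

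The last lemma turns two distributions of population sizes into two trials. For given survey sizes, fixed or planned, let $P_\nu$ be the law of $(K,M,R)$ when $N\sim\nu$. Write $P_N$ when $\nu$ is a point mass, and put
$$
\chi(\nu,\nu')=\sum\frac{(P_\nu-P_{\nu'})^2}{P_\nu+P_{\nu'}}.
$$
We use the squared Hellinger distance $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$.

**Lemma 5.** *Let $\nu$ be a law on $\{1,\dots,N_0\}$. Generate a cluster without covariates by tossing a fair coin. On heads, draw $N\sim\nu$ and set every $Y_j(1)=1$. On tails, set $N=N_0$ and every $Y_j(1)=0$. Let every $Y_j(0)=0$. Then $E(N)\ge N_0/2$.*

*For two choices $\nu,\nu'$, the values of $\Delta_I$ differ by at least $\Gamma=|E_\nu N-E_{\nu'}N|/(4N_0)$. Under exact linkage, the observed laws of one cluster satisfy $H^2\le\chi(\nu,\nu')/2$. If the laws of the whole data set satisfy $H^2\le1/2$, every estimator has mean absolute error at least $\Gamma/7$ under one of them.*

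*Proof.* The effect is $E_\nu N/(E_\nu N+N_0)$, and $x/(x+N_0)$ has derivative at least $1/(4N_0)$ on $[0,N_0]$. The data are a function of the assignment, the coin and $(K,M,R)$. Only heads contribute to the distance, and $H^2(P_\nu,P_{\nu'})\le\chi(\nu,\nu')$. Finally, total variation is at most $H$, so the two mean absolute errors sum to at least $\Gamma(1-2^{-1/2})$. ∎

### B.2 Proof of Theorem 1

Let $n=\min(n_1,n_2)$. The functions $(r)_k$, $k\le n$, span all functions on $\{0,\dots,n\}$. By Lemma 1, the functions $N\mapsto E_Nh(R)$ are therefore exactly those of the form $q(N)/(N)_n$, with $q$ a polynomial of degree at most $n$.

If $|\mathcal N|\le n+1$, choose $q$ to interpolate $N\cdot(N)_n$ on $\mathcal N$. Then $E_Nh(R)=N$ on $\mathcal N$, and $\Delta_I=E\{h(R_i)D_i\}/E\{h(R_i)\}$.

If $|\mathcal N|>n+1$, no such $q$ exists, because $N\cdot(N)_n-q(N)$ has degree $n+1$. Hence some signed measure on $\mathcal N$ annihilates every $E_Nh(R)$, including the constants, but does not annihilate $N$. Its normalized positive and negative parts give the same law of $R$ and have different means. Lemma 5, with $N_0=\max\mathcal N$, gives two trials with identical observed laws and different effects. ∎

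### B.3 Proof of Theorem 2(a)

Let $\lambda_*=\min(\lambda,\ell/\pi^2)$. Then $B(\lambda_*,\ell)=B$ and $\lambda\le\pi^2\lambda_*$. Apply Lemma 4 with $\lambda_*$. For every possible reported count, (3) and (4) give
$$
|\widehat N_i|\le C\lambda Qe^{\ell/2-B}E(N_i).
$$
Let $T_i$ be either $1$ or $D_i$. It is bounded, and it is a function of the assignment and the endline sample. We compare $m^{-1}\sum_i\widehat N_iT_i$ with $E(N_iT_i)$.

With true overlaps, Lemma 4 bounds the bias by $CQe^{-(1-3\eta)B}E(N_i)$. Linkage errors add at most $C\epsilon\sup|\widehat N_i|$, and the standard deviation is at most $Cm^{-1/2}\sup|\widehat N_i|$. Since $\delta=e^{-\ell/2}$,
$$
\frac{E|m^{-1}\sum_i\widehat N_iT_i-E(N_iT_i)|}{E(N_i)}\le C(1+\lambda)Qe^{-(1-3\eta)B}.
$$
The right side is $e^{-\{1-o(1)\}B}$, because $B\ge\sqrt{\lambda_*\ell}\to\infty$ and $\eta\to0$.

The error of the truncated ratio is at most four times the sum of these two normalized errors. To see this, consider separately whether or not $m^{-1}\sum_i\widehat N_i\ge E(N_i)/2$. ∎

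### B.4 Proof of Theorem 2(b)

Let $\bar N=n_1n_2/\lambda$, and let $\mathcal N$ be the set of integers in $[\max(n_1,n_2),\bar N]$. We distinguish Case I, where $\delta=\epsilon\ge m^{-1/2}$, from Case II, where $\delta=m^{-1/2}>\epsilon$.

**Step 1: reduction to a modulus.** Let $\omega$ be the maximum of $(E_{\nu'}N-E_\nu N)/\bar N$ over laws $\nu,\nu'$ on $\mathcal N$ subject to
$$
\|P_\nu-P_{\nu'}\|_1\le\delta\quad\text{(Case I)},\qquad \chi(\nu,\nu')\le\delta^2\quad\text{(Case II)}.
$$
The trials of Lemma 5 with $N_0=\lfloor\bar N\rfloor$ satisfy (4). In Case II, their data have $H^2\le1/2$. In Case I, a maximal coupling changes the count under $\nu$, with probability at most $\epsilon$, so that the two observed laws coincide. In both cases the minimax error is at least $\omega/28$.

Start from equal masses at the two endpoints of $\mathcal N$, and move mass $\delta/2$ from one to the other. The resulting pair satisfies both constraints, so
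$$
\omega\ge\delta/4. \tag{12}
$$
This settles Case I when $\pi^2\lambda\ge\ell$. In Case I we now assume $\pi^2\lambda<\ell$.

**Step 2: a statistic with small bias.** Let $\|h\|=\max|h|$ in Case I, and $\|h\|^2=(P_\nu+P_{\nu'})h^2$ in Case II. Consider
$$
(P_\nu-P_{\nu'})h+(E_{\nu'}N-E_\nu N)/\bar N+\delta\|h\|.
$$
This is continuous, convex in the vector $h$, and concave in $(\nu,\nu')$, which ranges over a compact convex set. Its infimum over $h$ is the middle term when the constraint of Step 1 holds, and $-\infty$ otherwise. By the minimax theorem (Sion, 1958), some $h$ makes it at most $2\omega$ for all $\nu,\nu'$.

Take $\nu$ and $\nu'$ to be point masses. It follows that $P_Nh-N/\bar N$ varies by at most $2\omega$ over $\mathcal N$, and that $\|h\|\le2\omega/\delta$. Subtract from $h$ one value of this bias. The constant subtracted is at most $1+2\omega/\delta\le6\omega/\delta$ in absolute value. We obtain
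$$
|P_Nh-N/\bar N|\le2\omega,\qquad(P_Nh^2)^{1/2}\le8\omega/\delta\qquad(N\in\mathcal N). \tag{13}
$$
In Case I we also have $\max|h|\le8\omega/\delta$.

**Step 3: analytic continuation.** Put $Z=\ell^{5/4}$ and $r_*=\lceil\ell^{4/3}\rceil$. By symmetry assume $n_1\ge n_2$. Substituting $N=n_1n_2/z$ in the hypergeometric probability of $r$ gives
$$
q_r(z)=\frac{z^r}{r!}\,\frac{(n_1)_r(n_2)_r}{(n_1n_2)^r}\,\frac{\prod_{0\le j<n_2-r}\{1-(n_1+j)z/(n_1n_2)\}}{\prod_{0\le j<n_2}\{1-jz/(n_1n_2)\}}.
$$
For $r\le r_*$ this is analytic on $|z|\le2Z$. Expanding the logarithms gives, uniformly there,
$$
q_r(z)=e^{-z}\frac{z^r}{r!}\exp\{O(r_*^2/n_2)\},\qquad r_*^2/n_2=O(\ell^{-1/3}). \tag{14}
$$
Define $f(z)=\sum_{r\le r_*}h(r)q_r(z)$.

Call $\Lambda\in[\lambda,2Z]$ a grid point if $n_1n_2/\Lambda$ is an integer. That integer then belongs to $\mathcal N$. At a grid point, Lemma 1 gives $\mathrm{pr}(R>r_*)\le(2eZ/r_*)^{r_*}\le\delta^2$. By (13) and the Cauchy–Schwarz inequality,
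$$
|f(\Lambda)-\lambda/\Lambda|\le10\omega. \tag{15}
$$

For $|z|\le Z+1$, choose a grid point $\Lambda$ between $\max(|z|,\lambda)$ and $\max(|z|,\lambda)+1$. Then (14) gives $|q_r(z)|\le Ce^{\Lambda-\operatorname{Re}z}q_r(\Lambda)$, so
$$
|f(z)|\le(C\omega/\delta)\exp\{\max(|z|,\lambda)-\operatorname{Re}z\}. \tag{16}
$$
In Case I, the bound on $\max|h|$ allows $\max(|z|,\lambda)$ to be replaced by $|z|$.

**Step 4: from the grid to an interval.** Fix $x\in[\lambda,Z]$, and let $\varrho=\min(1,x)/2$. By (12) and (16), $f(z)-\lambda/z$ is bounded by $C\omega/\delta$ on the disc $|z-x|\le\varrho$. Its Taylor polynomial $\psi$ of degree $k=\lceil\ell\rceil$ therefore approximates it on $[x,x+\varrho/2]$ within $C2^{-k}\omega/\delta\le C\omega$.

Every point of this interval is within $Cx^2/(n_1n_2)\le\varrho/(8k^2)$ of a grid point in the interval. Markov's inequality for polynomials gives $\max|\psi'|\le(4k^2/\varrho)\max|\psi|$ there. Hence $\max|\psi|$ is at most twice its maximum over the grid points. By (15),
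$$
|f(x)-\lambda/x|\le C\omega\qquad(\lambda\le x\le Z). \tag{17}
$$

**Step 5: the extremal contour.** Let $\ell_1=\ell$ in Case I, and $\ell_1=\max\{\ell,(\pi^2+4)\lambda\}$ in Case II. Put $\tau=\pi\sqrt{\lambda/\ell_1}<1$ and $\theta_0=\arcsin\tau$. On the rectangle $0\le\operatorname{Re}\theta\le\pi/2$, $|\operatorname{Im}\theta|\le\log\ell$, define
$$
z(\theta)=\lambda\theta^2\Big(\frac1{\sin^2\theta}-\frac1{\tau^2}\Big),\qquad F(\theta)=\frac{1-z(\theta)f\{z(\theta)\}/\lambda}{(1+\theta/\tau)^2}.
$$
On the rectangle, $|\theta/\sin\theta|\le\pi/2$. Consequently
$$
|z(\theta)|\le C\ell\log^2\ell\le Z,\qquad|z(\theta)|/\lambda\le C|1+\theta/\tau|^2.
$$
Thus $F$ is analytic there. Since $z(\theta_0)=0$, we have $F(\theta_0)\ge(1+\pi/2)^{-2}$.

On the left side, $\theta=it$, the value of $z$ is real and satisfies
$$
z=\lambda t^2(\sinh^{-2}t+\tau^{-2})\ge\lambda t^2\coth^2t\ge\lambda.
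$$
So (17) gives $|F|\le C\omega$.

On the right side, $\theta=\pi/2+it$, we have $z=-\theta^2(\ell_1/\pi^2-\lambda/\cosh^2t)$. Hence
$$
|z|-\operatorname{Re}z=\frac{\ell_1}2-\frac{\pi^2\lambda}{2\cosh^2t}.
$$
In Case II, $|z|\ge(\ell_1-\pi^2\lambda)/4\ge\lambda$ on this side. In both cases, (12) and (16) give
$$
\log|F|\le\log(C\omega)+\frac{\ell+\ell_1}2-\frac{\pi^2\lambda}{2\cosh^2t}.
$$

On the horizontal sides, $z=-\ell_1\theta^2/\pi^2+O(\lambda)$. The exponent in (16) is therefore $O(\ell)$, and $\log|F|\le\log(C\omega)+C\ell$.

Now consider the harmonic function
$$
\Psi(\theta)=\frac{\ell+\ell_1}\pi\operatorname{Re}\theta-\pi\lambda\operatorname{Re}\Big(\frac\theta{\sin^2\theta}-\cot\theta\Big),
$$
whose singularity at zero is removable. It vanishes on the left side, equals $(\ell+\ell_1)/2-\pi^2\lambda/(2\cosh^2t)$ on the right side, and is $O(\ell)$ throughout. The harmonic function $\operatorname{Re}\cos(\theta-\pi/4)$ is positive on the rectangle and at least $\ell/3$ on the horizontal sides. The maximum principle gives
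$$
\log|F(\theta)|\le\log(C\omega)+\Psi(\theta)+C\operatorname{Re}\cos(\theta-\pi/4).
$$
Evaluating at $\theta_0$ and using $\pi^2\lambda=\ell_1\sin^2\theta_0$, we obtain
$$
\omega\ge ce^{-\Psi(\theta_0)},\qquad\Psi(\theta_0)=\frac{\ell\theta_0+\ell_1\sin\theta_0\cos\theta_0}\pi.
$$
If $\ell_1=\ell$, this exponent is $B$ by (5). Otherwise $\tan\theta_0=\pi/2$, and the exponent is $2\lambda+\pi^{-1}\ell\arctan(\pi/2)$. Together with (12) and Step 1, this proves the result. ∎

### B.5 Proof of Theorem 3

Condition on all the $W_i$, assignments and endline samples. The $D_i$ are then fixed, and the $R_i$ are independent hypergeometric variables. Here $B=\ell/2$ and $Q$ is a power of $\ell$. Lemma 4 gives
$$
|E\widehat N_i-N_i|\le N_im^{-(1+\xi)/2+o(1)},\qquad|\widetilde u(r)|\le Q(1-\eta)^r.
$$

For one cluster let $T=K'M'/(R+1)$, so that $\widehat N+1=T-T\widetilde u(R+1)$. By (8), $ET\ge N'(1-e^{-\Lambda'})$. Applying (8) once and twice to $R'$ gives
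$$
E\frac1{R'+1}\le\frac1{\Lambda'},\qquad E\frac1{(R'+1)(R'+2)}\le\frac1{\Lambda'^2}.
$$
For $r\ge1$ we have $1/r\le1/(r+1)+3/\{(r+1)(r+2)\}$. Therefore
$$
ET^2=N'E(K'M'/R';R'\ge1)\le N'^2(1+3/\Lambda'),
$$
and $E(T-N')^2\le N'^2(3/\lambda+2e^{-\lambda})$. Also, by (8) and Lemma 1,
$$
E\{T^2\widetilde u(R+1)^2\}\le N'^2Q^2\Lambda'e^{-\eta\Lambda'}.
$$
This is $o(N'^2)$ uniformly over $\Lambda'\ge\lambda$, because $\eta\lambda\ge\ell^{3/4}/\pi^2$.

Thus $e_i=(\widehat N_i-N_i)/E(N_i)$ has conditional mean $o(m^{-1/2})$ and conditional second moment $o(1)$, uniformly in $i$. For $T_i=1$ or $T_i=D_i$, the conditional Chebyshev and Markov inequalities yield
$$
m^{-1/2}\sum_ie_iT_i=o_p(1),\qquad m^{-1}\sum_ie_i^2T_i^2=o_p(1).
$$
Moreover, $m^{-1}\sum_iN_i/E(N_i)\xrightarrow{p}1$ and $\widetilde\Delta_I=O_p(1)$. The first relation proves the claim for the estimators. The second, with the triangle inequality for the Euclidean norm, proves the claim for the variance estimators. ∎

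### B.6 Proof of Theorem 4

(a) Put $\alpha=\bar N^{-1/2}$. Then $EM^\circ=(1-e^{-\alpha/2})^{-1}\le3/\alpha$, which gives the cost.

For $k\le M$, let $Z_k=(M-R)_k/(M)_k\in[0,1]$. Given the population, the assignment and the endline sample, its mean is
$$
z_k=(N-K)_k/(N)_k\le e^{-\alpha k}.
$$
Also $\sum_{k=0}^Nz_k=(N+1)/(K+1)$, since this is the mean position of the first baseline respondent in a random ordering of the cluster. For $k\le N$ we have $\mathrm{pr}(M\ge k)=G_k$.

The conditional mean of $D$ given the population and $M$ does not depend on $M$. Averaging over $M$ therefore gives $E\widehat N=EN$ and $E(\widehat ND)=E(ND)$, which identifies $\Delta_I$. Using $Z_jZ_k\le Z_k$ for $j\le k$,
$$
E\{(\widehat N+1)^2\mid N\}\le2(K+1)^2\sum_kz_k\sum_{j\le k}G_j^{-1}\le2(K+1)^2\sum_{k\ge0}(k+1)e^{-\alpha k/2}\le72\bar N^2.
$$
The numerator and denominator of (2), divided by $mE(N)$, thus have standard deviations at most $Cm^{-1/2}$. The ratio argument of Section B.3 completes the proof.

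(b) Let $\nu$ give equal mass to $\bar N/2$ and $\bar N$. Obtain $\nu'$ by moving mass $t\le1/2$ from the first point to the second. Condition on the planned sizes, and write $s_i=K_i^\circ+M_i^\circ$.

If $s_i\le\sqrt{\bar N}$, neither survey is cut short, and under either population size the overlap is zero with probability at least $1-2K_i^\circ M_i^\circ/\bar N$. Hence $\|P_{\bar N}-P_{\bar N/2}\|_1\le2s_i/\sqrt{\bar N}$. This bound is trivial when $s_i>\sqrt{\bar N}$. For cluster $i$ it follows that
$$
\chi(\nu,\nu')\le2t^2\|P_{\bar N}-P_{\bar N/2}\|_1\le4t^2s_i/\sqrt{\bar N}.
$$
Apply Lemma 5 with $N_0=\bar N$, sum over clusters, and average over the planned sizes. The two data laws satisfy $H^2\le2t^2ms/\sqrt{\bar N}$, and their effects differ by at least $t/8$. Taking $t=\tfrac12\min\{1,\bar N^{1/4}/\sqrt{ms}\}$ proves the claim. ∎

## References

Bailey, N. T. J. (1951). On estimating the size of mobile populations from recapture data. *Biometrika*, 38.

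Bugni, F., Canay, I., Shaikh, A., and Tabord-Meehan, M. (2022). Inference for cluster randomized experiments with non-ignorable cluster sizes. arXiv:2204.08356.

Chapman, D. G. (1951). Some properties of the hypergeometric distribution with applications to zoological sample censuses. *University of California Publications in Statistics*, 1.

Chapman, D. G. (1952). Inverse, multiple and sequential sample censuses. *Biometrics*, 8.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Annals of Statistics*, 37.

Kahan, B. C., Li, F., Copas, A. J., and Harhay, M. O. (2023). Estimands in cluster-randomized trials: choosing analyses that answer the right question. *International Journal of Epidemiology*, 52.

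Koosis, P. (1992). *The Logarithmic Integral II*. Cambridge University Press.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17.

Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8.

Su, F. and Ding, P. (2021). Model-assisted analyses of cluster-randomized experiments. *Journal of the Royal Statistical Society, Series B*, 83.

Szegő, G. (1975). *Orthogonal Polynomials*, fourth edition. American Mathematical Society.

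Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *Proceedings of the 43rd ACM Symposium on Theory of Computing*.

Wang, B., Li, F., and Wang, R. (2024). Handling incomplete outcomes and covariates in cluster-randomized trials: doubly-robust estimation, efficiency considerations, and sensitivity analysis. arXiv:2401.11278.

Wang, B., Park, C., Small, D. S., and Li, F. (2022). Model-robust and efficient covariate adjustment for cluster-randomized experiments. arXiv:2210.07324.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47.
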